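# A Timed Response Is Worth log S Choices: Exact Minimax Risk for Nonparametric Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sawarni, Sarmasarkar and Syrgkanis showed that response times can reduce the error of linear reward estimation from exponential to polynomial in the reward magnitude $S$. They also gave nonparametric guarantees with an unspecified polynomial in $S$. We determine how far these can be improved. For Sobolev rewards and independent uniform alternatives, we find the minimax risk with its exact leading constant, both with and without response times. The formulas are accurate once the sample size is polynomial in the Sobolev radius. For large $S$ and a much larger radius, the effective noise variance is $S/(4\log S)$ with response times and $S/4$ without them. Thus one timed response is worth $(1+o(1))\log S$ untimed choices, and no estimator can extract more. The Neyman-orthogonal loss does not collect this gain: on large Fourier models it improves on the log-loss by a factor of at most $4+o(1)$.

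## 1 Introduction

A binary choice says little about the strength of a strong preference. Under the Bradley–Terry model, its Fisher information decays exponentially in the reward gap. Under the drift-diffusion model, the information in a choice together with its response time decays only like the inverse of the gap.

Sawarni, Sarmasarkar and Syrgkanis [SSS25] exploit this contrast through a Neyman-orthogonal loss. For linear rewards, they replace a variance that can be exponential in the reward magnitude $S$ by a polynomial one. For nonparametric classes such as Sobolev balls, their leading error term is $\mathrm{poly}(S)$ times the squared critical radius, and they note that the dependence on $S$ is loose. They prove no minimax lower bound for either type of feedback. This leaves open both the best dependence on $S$ and how much of it is due to response times.

The answers depend on a feature of their sampling model: the two alternatives are drawn independently. Suppose the rewards are spread evenly over an interval of length $S$. A gap of order $2^k$ then occurs with probability about $2^k/S$, and a timed response at that gap carries information about $2^{-k}$. Each of the $\log_2 S$ scales contributes equally, while choices use only the first few. This suggests a logarithmic gain. We prove that this is the exact minimax answer.

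**Our Contributions:**

- We find the minimax risk over Sobolev balls for both types of feedback, with its exact constant and a finite-sample remainder (Theorem 2). No term is exponential in $S$.
- We show that $n$ timed responses are equivalent to $(1+o(1))\,n\log\min(S,B)$ choices, where $B$ is the Sobolev radius. As $B\to\infty$, the exchange rate tends to $\log S+O(1)$ (Theorem 3).
- We show that on large Fourier models the orthogonal loss is suboptimal by a factor of order at least $\log S$, for every fixed shape of the reward (Theorem 1).

**Other Related Work.** Li et al. [LZR+24] use response times in linear bandits. Echenique, Fallah and Jordan [EFJ25] observe that the drift-diffusion likelihood gives a quadratic loss, and prove upper bounds for it. We use their loss as the timed likelihood. Heterogeneous preferences are treated in [EFHJ26].

For choices alone, standard bounds have constants exponential in $S$ [ZJJ23]. Polynomial dependence is known for logistic regression with Gaussian features [HM24]. Comparisons between near-equals are used for ranking in [CGZ22], and connectivity is studied for general reward classes in [PBR26]. The closest result is that of Gao, Shen and Zhang [GSZ23]. For finitely many items, choices only and $S=O(1)$, they obtain the optimal local $\ell_2$ constant as a sum of inverse weighted degrees. Our functional $V_w$ is its continuous analogue.

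We borrow Pinsker's filter and prior [Pin80], their adaptation to heteroscedastic noise [EP96], and the use of the van Trees inequality for sharp lower bounds [GL95]. The functional $V_w$ also coincides with the diversity of order zero studied by Leinster and Roff [LR21]. Lemma 1(a) is a special case of their maximization theorem.

## 2 Notations and Preliminaries

**Preference-Learning Setup.** The alternatives $X^1,X^2$ are independent and uniform on the torus $[0,1)^d$. Write $\Delta g=g(X^1)-g(X^2)$ and $\operatorname{osc}g=\max g-\min g$. Let $\|\cdot\|$ be the $L_2$ norm. Rewards are normalized to have mean zero. For mean-zero $g$ we have $\mathbb E(\Delta g)^2=2\|g\|^2$, so our loss $\|\hat r-r\|^2$ is half the loss in [SSS25].

**EZ Diffusion Model.** Given $u=\Delta r$, a Brownian motion with drift $u$ starts at $0$ and runs until it hits $\pm1$. The barrier hit is $Y$ and the elapsed time is $T$. As in the main text of [SSS25], the non-decision time is known and has been subtracted. We have $\mathbb E_uY=\tanh u$ and $\mathbb E_uT=\tanh(u)/u$.

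By Girsanov's theorem, the likelihood of $(Y,T)$ relative to zero drift is $\exp(uY-u^2T/2)$. The scores $\psi$ and Fisher informations $w$ for choices (ch) and timed responses (rt) are

$$
\psi_{\rm ch}(u)=Y-\tanh u,\quad w_{\rm ch}(u)=\operatorname{sech}^2u,\qquad
\psi_{\rm rt}(u)=Y-uT,\quad w_{\rm rt}(u)=\frac{\tanh u}{u}.
$$

Note that $w_{\rm rt}(u)=\int_0^1w_{\rm ch}(vu)\,dv$ and that $\operatorname{sech}$ has a positive Fourier transform. Hence both kernels are even, nonincreasing in $|u|$, 1-Lipschitz and positive definite, and $w_{\rm ch}\le w_{\rm rt}\le1$.

**Additional Notations.** For $j\in\mathbb Z^d\setminus\{0\}$ let $\phi_j(x)=\cos(2\pi j\cdot x)+\sin(2\pi j\cdot x)$. These form an orthonormal basis of the mean-zero functions, and $\phi_j^2+\phi_{-j}^2=2$. Let $\Pi_J$ be the projection onto frequencies $0<|j|\le J$.

Fix $s>d/2$ and put $\gamma=2s/(2s+d)\in(\frac12,1)$. For $r=\sum_j\theta_j\phi_j$ let $\|r\|_s^2=\sum_j|j|^{2s}\theta_j^2$. For $S,B\ge1$ define

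$$
\mathcal R=\{r:\ \|r\|_s\le B,\ \operatorname{osc}r\le S\},\qquad
\mathfrak M_w(n)=\inf_{\hat r}\sup_{r\in\mathcal R}\mathbb E\|\hat r-r\|^2 .
$$

The infimum is over estimators that see $n$ independent queries with the feedback corresponding to $w$. The letters $C,c$ denote positive constants that depend only on $(s,d)$ and may change between lines.

## 3 Measuring the Information in Response Time

For a kernel $w$ and a reward $r$, define

$$
D_r(x)=\int w(r(x)-r(x'))\,dx',\qquad K_rg(x)=\int w(r(x)-r(x'))g(x')\,dx' .
$$

The Fisher information operator of one query is $L_r=2(D_r-K_r)$, because

$$
\langle g,L_rh\rangle=\mathbb E[w(\Delta r)\,\Delta g\,\Delta h].\tag{1}
$$

We will show that the effective noise variance at $r$ is $V_w(r)/2$, where

$$
V_w(r)=\int\frac{dx}{D_r(x)}\ \ge 1 .
$$

To bound it, put $\mathcal E(\mu,\nu)=\iint w(u-v)\,d\mu(u)\,d\nu(v)$. The *capacity* $\operatorname{Cap}_w(S)$ is the supremum of $1/\mathcal E(\mu,\mu)$ over probability measures $\mu$ on $[0,S]$.

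**Lemma 1.** *Let $S\ge1$.*

*(a) If $\operatorname{osc}r\le S$, then $V_w(r)\le\operatorname{Cap}_w(S)$.*

*(b) The two capacities satisfy*

$$
\frac S2\le\operatorname{Cap}_{\rm ch}(S)\le\frac{S+3}2,\qquad
\frac{2\log S-3}{S}\le\frac1{\operatorname{Cap}_{\rm rt}(S)}\le\frac{2\log S+2}{S}.
$$

*Proof.* (a) Let $\mu$ be the law of $r(X)-\min r$ and let $D=w*\mu$. The measure $d\nu=d\mu/D$ has mass $V=V_w(r)$. The inequality $2/(D(u)D(v))\le D(u)^{-2}+D(v)^{-2}$ gives $\mathcal E(\nu,\nu)\le V$. So the probability measure $\nu/V$ has energy at most $1/V$.

(b) The uniform law has energy at most $S^{-1}\int_{-S}^Sw$. This is at most $2/S$ for choices and $(2+2\log S)/S$ for timed responses. It remains to bound the energy of an arbitrary $\mu$ from below.

For choices, take $\nu=\frac12(\mathrm{Leb}_{[0,S]}+\delta_0+\delta_S)$. Let $q=\tanh+\operatorname{sech}^2$, which is at least $1$ on $[0,\infty)$. Then $(w_{\rm ch}*\nu)(u)=\frac12(q(u)+q(S-u))\ge1$ on $[0,S]$, and

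$$
\mathcal E(\nu,\nu)=\tfrac12\left(\log\cosh S+2+2\tanh S-\tanh^2S\right)\le\tfrac12(S+3).
$$

Positive definiteness gives $1\le\mathcal E(\mu,\nu)^2\le\mathcal E(\mu,\mu)\,\mathcal E(\nu,\nu)$, as required.

For timed responses, use

$$
w_{\rm rt}(u)\ge\frac1{\sqrt{1+u^2}}\ge\frac1{1+|u|}=\int_0^\infty\frac{2(\ell-|u|)_+}{(1+\ell)^3}\,d\ell .
$$

By Cauchy–Schwarz, $\iint(\ell-|u-v|)_+\,d\mu\,d\mu=\int_{-\ell}^S\mu([x,x+\ell])^2dx\ge\ell^2/(S+\ell)$. Therefore

$$
\mathcal E(\mu,\mu)\ge\int_0^\infty\left(\frac1{1+\ell}-\frac{1+2\ell}{(1+\ell)^3}\right)\frac{2\,d\ell}{S+\ell}\ge\frac{2\log S-3}{S}.\qquad\square
$$

Every fixed Lipschitz shape attains these capacities to leading order.

**Lemma 2.** *If $f$ is Lipschitz and $\operatorname{osc}f=1$, then as $S\to\infty$,*

$$
V_{\rm ch}(Sf)\sim\frac S2,\qquad V_{\rm rt}(Sf)\sim\frac{S}{2\log S}.
$$

The proof is in Appendix A.

## 4 Asymptotic Rates for Linear Reward Functions

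Let $r$ be a trigonometric polynomial. Fit the linear model with the $N$ features $\phi=(\phi_j)_{0<|j|\le W}$, where $W$ is large enough that the model contains $r$. Put $I_w=\mathbb E[w(\Delta r)\Delta\phi\,\Delta\phi^\top]$ and $t=w_{\rm rt}$. The log-loss, the timed likelihood and the orthogonal loss have asymptotic covariances

$$
\Sigma_{\rm log}=I_{w_{\rm ch}}^{-1},\qquad\Sigma_{\rm mle}=I_t^{-1},\qquad\Sigma_{\rm ortho}=I_{t^2}^{-1}I_{t^3}I_{t^2}^{-1}.
$$

The last is the linear-model result of [SSS25, Section 4]. It is written there as $I_{t^2}^{-2}I_{t^3}$, which has the same trace.

**Theorem 1.** *Let $r=Sf$, where $f$ is a fixed mean-zero trigonometric polynomial with $\operatorname{osc}f=1$. For each estimator, the variance per coordinate $v=\lim_{W\to\infty}N^{-1}\operatorname{tr}\Sigma$ exists. As $S\to\infty$,*

$$
v_{\rm log}\sim\frac S4,\qquad v_{\rm ortho}\ge(1-o(1))\frac S{16},\qquad v_{\rm mle}\sim\frac{S}{4\log S}.
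$$

The proof is in Appendix A. The logarithm arises because $t$ is not integrable. The orthogonal loss multiplies the score by an extra factor $t$, and the resulting kernels $t^2$ and $t^3$ are integrable.

## 5 Finite Sample Guarantees for Sobolev Reward Functions

### 5.1 The minimax risk

Pinsker's constant in our normalization is $P=a_1a_2^{\gamma-1}$, where

$$
a_1=\int_{\mathbb R^d}(1-|z|^s)_+\,dz,\qquad a_2=\int_{\mathbb R^d}|z|^s(1-|z|^s)_+\,dz .
$$

Define

$$
U_w=\sup_{r\in\mathcal R}\Bigl(1-\frac{\|r\|_s^2}{B^2}\Bigr)^{d/(2s)}V_w(r).
$$

The supremum reflects how a hard reward divides its smoothness budget. One part creates large reward gaps, and the rest goes to fine detail that must be estimated.

**Theorem 2.** *For both types of feedback, all $S,B\ge1$ and all $n\ge1$,*

$$
\Bigl|\,n^\gamma\,\mathfrak M_w(n)-P\,B^{2(1-\gamma)}(U_w/2)^\gamma\Bigr|\le CB^Cn^{-c}.
$$

The proof is in Appendix B. The upper bound uses a pilot fitted to choices, one score correction and linear shrinkage. The lower bound for timed responses also holds if the learner sees the entire evidence path, since the path has the same likelihood.

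### 5.2 The exchange rate

**Theorem 3.** *Let $\rho=U_{\rm ch}/U_{\rm rt}$.*

*(a) For $0<\varepsilon<\frac12$ and $n\ge(2B/\varepsilon)^C$,*

$$
\mathfrak M_{\rm ch}\bigl(\lceil(1+\varepsilon)\rho n\rceil\bigr)\le\mathfrak M_{\rm rt}(n)\le\mathfrak M_{\rm ch}\bigl(\lfloor(1-\varepsilon)\rho n\rfloor\bigr).
$$

*(b) As $\min(S,B)\to\infty$, we have $\rho\sim\log\min(S,B)$. If also $B/S\to\infty$, then $U_{\rm ch}\sim S/2$ and $U_{\rm rt}\sim S/(2\log S)$.*

*(c) For fixed $S$,*

$$
\log S-\tfrac32\ \le\ \lim_{B\to\infty}\rho=\frac{\operatorname{Cap}_{\rm ch}(S)}{\operatorname{Cap}_{\rm rt}(S)}\ \le\ \Bigl(1+\frac3S\Bigr)(\log S+1).
$$

The proof is in Appendix C. In the regime $B\gg S\gg1$, with $n$ above a polynomial in $B$, the two theorems give

$$
\mathfrak M_{\rm rt}(n)\sim PB^{2(1-\gamma)}\Bigl(\frac{S}{4n\log S}\Bigr)^\gamma,\qquad
\mathfrak M_{\rm ch}(n)\sim PB^{2(1-\gamma)}\Bigl(\frac{S}{4n}\Bigr)^\gamma .
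$$

So on this class the factor $\mathrm{poly}(S)$ in [SSS25] can be lowered to $(S/\log S)^\gamma$ and no further. Choices alone already achieve $S^\gamma$.

## 6 Conclusion and Future Work

For smooth nonparametric rewards and independent uniform alternatives, response times multiply the effective sample size by $\log S$. This is consistent with the exponential gain in some linear problems. For example, with just two alternatives at gap $S$, the ratio of Fisher informations is $\sinh(2S)/(2S)$.

**Other designs.** Our estimator uses the known distribution of the alternatives. Unknown distributions, dependent pairs and adaptive queries are not covered.

**High dimension.** The degree of the polynomial sample-size requirement depends on $(s,d)$ and grows with $d$. We have not optimized it.

## Appendix A. Proofs of the Asymptotic Results

### A.1 Proof of Lemma 2

Let $\mu$ be the law of $f(X)$, and let $p$ be the density of its absolutely continuous part. The range of $f$ is an interval $H$ of length one.

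We first show that $p>0$ almost everywhere on $H$. Otherwise some compact set $E$ in the interior of $H$ has positive length and $\mu(E)=0$. Join a minimizer of $f$ to a maximizer by a segment. The image of every small translate of this segment contains $E$. Since $f$ is Lipschitz, each translate meets $f^{-1}(E)$ in positive length. Fubini's theorem gives $\mu(E)>0$, a contradiction.

For $w\in\{w_{\rm ch},t,t^2,t^3\}$ put

$$
z_w=\int_{-S}^Sw,\qquad k_S^w(u)=\frac{S\,w(Su)}{z_w}\mathbf 1_{|u|\le1}.
$$

This is an even probability density, nonincreasing in $|u|$, whose mass concentrates at $0$ as $S\to\infty$. It is therefore a mixture of uniform densities on intervals $[-\ell,\ell]$, with mixing law concentrating at $\ell=0$. Lebesgue's differentiation theorem for measures gives

$$
k_S^w*\mu\to p\quad\text{Lebesgue-almost everywhere.}\tag{2}
$$

Since $D_{Sf}(x)=(z_w/S)(k_S^w*\mu)(f(x))$, Fatou's lemma yields

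$$
\liminf_{S\to\infty}\frac{z_w}{S}V_w(Sf)\ge\liminf_{S\to\infty}\int_H\frac{p(u)\,du}{(k_S^w*\mu)(u)}\ge1 .
$$

Finally $z_{\rm ch}\to2$ and $z_{\rm rt}\sim2\log S$. Lemma 1 supplies the matching upper bounds. $\square$

### A.2 Proof of Theorem 1

Fix $S$, and indicate the kernel by a superscript. By (1), $I_w$ is the matrix of $\Pi_WL^w\Pi_W$. Its eigenvalues lie in $[2w(S),2]$.

We compute traces in the basis $e_j=e^{2\pi ij\cdot x}$. All but $o(N)$ of the frequencies satisfy $\sqrt W\le|j|\le W-\sqrt W$. Uniformly over these, for any fixed bounded function $a$,

$$
\Pi_W(ae_j)=ae_j+o(1),\qquad K^w(ae_j)=o(1)\qquad\text{in }L_2\text{ as }W\to\infty .
$$

The first holds because the Fourier tail of $a$ vanishes. The second holds because $K^w$ is compact and $ae_j\to0$ weakly.

Taking $a=1/(2D^w)$ shows that $I_w^{-1}e_j=e_j/(2D^w)+o(1)$. Hence, for any two of our kernels,

$$
\frac1N\operatorname{tr}\bigl(I_w^{-1}I_{w'}I_w^{-1}\bigr)\longrightarrow\frac12\int\frac{D^{w'}}{(D^w)^2}\,dx .
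$$

With $w=w'$ this gives $v_{\rm log}=V_{\rm ch}(Sf)/2$ and $v_{\rm mle}=V_{\rm rt}(Sf)/2$, so Lemma 2 applies. With $(w,w')=(t^2,t^3)$, (2) and Fatou's lemma give

$$
\liminf_{S\to\infty}\frac{v_{\rm ortho}}S\ge\frac{\int_{\mathbb R}t^3}{2\left(\int_{\mathbb R}t^2\right)^2}\ge\frac1{16}.
$$

The last step uses $(1+u^2)^{-1/2}\le t(u)\le\min(1,1/|u|)$, which implies $\int t^3\ge2$ and $\int t^2\le4$. $\square$

## Appendix B. Proof of Theorem 2

### B.1 Preliminary estimates

Let $\alpha=\min\{\frac12,\frac12(s-\frac d2)\}$. Cauchy–Schwarz gives $\sum_j|j|^\alpha|\theta_j|\le C\|r\|_s$. Consequently, for $\|r\|_s\le2B$ and $M\ge1$,

$$
|r(x)-r(x')|\le CB|x-x'|^\alpha,\qquad\|r-\Pi_Mr\|_\infty\le CBM^{-\alpha},\qquad\|\Pi_Mr\|_\infty\le CM^{d/2}\|r\|.\tag{3}
$$

**Lemma 3 (Connectivity).** *There is $\kappa\ge1/(CB^C)$ such that, for both kernels, all $r,r'\in\mathcal R$ and all mean-zero $g$,*

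$$
D_r\ge\kappa,\qquad\langle g,L_rg\rangle\ge\kappa\|g\|^2,\qquad\mathbb E(\tanh\Delta r-\tanh\Delta r')^2\ge\kappa\|r-r'\|^2 .
$$

*Proof.* By (3), there is an integer $m\le CB^{1/\alpha}$ such that every $r\in\mathcal R$ has $|\Delta r|\le1$ on the event $E=\{X^1-X^2\in[-\frac1{2m},\frac1{2m}]^d \bmod 1\}$. This event has probability $m^{-d}$.

Let $\zeta$ be uniform on $[-\frac12,\frac12]^d$ and independent of a uniform $X$. Splitting the segment from $X$ to $X+\zeta$ into $m$ equal steps gives

$$
2\|g\|^2=\mathbb E(g(X+\zeta)-g(X))^2\le m^2\,\mathbb E(g(X+\zeta/m)-g(X))^2=m^{d+2}\,\mathbb E[(\Delta g)^2\mathbf 1_E].
$$

On $[-1,1]$ we have $w\ge\tanh'\ge\frac13$. So $\kappa=m^{-d-2}/9$ works. $\square$

Since $w$ is 1-Lipschitz, it follows that

$$
|V_w(r)-V_w(r')|\le2\kappa^{-2}\|r-r'\|_\infty\qquad(r,r'\in\mathcal R).\tag{4}
$$

**Lemma 4 (Pilot).** *From $k$ choices one can construct $\tilde r\in\mathcal R$ with $\|\tilde r-r\|^2\le CB^Ck^{-\gamma}$, except with probability $\exp(-k^{1-\gamma})$.*

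*Proof.* The unit Sobolev ball has $L_2$ metric entropy at most $C\epsilon^{-d/s}$ at radius $\epsilon\le 1$ [BS67]. So $\mathcal R$ contains a net of radius $Bk^{-\gamma/2}$ and log-cardinality at most $Ck^{1-\gamma}$. Let $\tilde r$ minimize the empirical mean of $(Y-\tanh\Delta r')^2$ over $r'$ in the net.

The variable $(Y-\tanh\Delta r')^2-(Y-\tanh\Delta r)^2$ is bounded by $4$ in absolute value. It has mean $e(r')=\mathbb E(\tanh\Delta r'-\tanh\Delta r)^2$ and second moment at most $16e(r')$. By Bernstein's inequality and a union bound, with the stated probability its empirical mean is within $e(r')/2+Ck^{-\gamma}$ of $e(r')$ throughout the net. Thus $e(\tilde r)\le CB^2k^{-\gamma}$. Now apply Lemma 3. $\square$

**Lemma 5 (Scores).** *For both types of feedback and $|u-v|\le1$,*

$$
|\mathbb E_u\psi(v)-w(v)(u-v)|\le(u-v)^2,\qquad\mathbb E_u\psi(v)^2\le w(v)+9|u-v| .
$$

*Proof.* The two means are $\tanh u-\tanh v$ and $w_{\rm rt}(u)(u-v)$. The first bound follows because $w$ is 1-Lipschitz.

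The law of $T$ under drift $u$ is the zero-drift law tilted by a nonincreasing function. Hence $\mathbb E_uT^2\le\mathbb E_0T^2=5/3$. In both cases, then, $(\mathbb E_u\psi(v)^2)^{1/2}\le\sqrt{w(u)}+2|u-v|$. Squaring gives the second bound. $\square$

### B.2 Conventions

Put $F(r)=P(B^2-\|r\|_s^2)^{1-\gamma}(V_w(r)/2)^\gamma$. The constant in Theorem 2 equals $\sup_{\mathcal R}F$.

Call a quantity *negligible* if its absolute value is at most $CB^Cn^{-c}$. This property survives sums, fixed positive powers and multiplication by polynomials in $B$.

Fix a small $\tau=\tau(s,d)>0$, and set $\eta=n^{-\tau}$ and $J=n^\tau$. Write $x\lesssim y$ if $x\le C(B/\eta)^Cy$. In statements using $\lesssim$, the constants $C$ and $c$ do not depend on $\tau$.

Since $\mathfrak M_w(n)\le B^2$ and $F\le CB^C$, the theorem is trivial when $n\le(2B)^{C_0}$ for a constant $C_0$. We assume $n$ is larger. Only finitely many bounds of the form $x\lesssim n^{-c}$ occur below. Taking $\tau$ small and then $C_0$ large, we may assume that each implies $x\le\eta/4$, and that $\eta\le\frac14$.

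**Smoothing.** For $r\in\mathcal R$ let

$$
r^\circ=\frac{S-2\eta}{S+2\|r-\Pi_Jr\|_\infty}\,\Pi_Jr .
$$

Then $\operatorname{osc}r^\circ\le S-2\eta$ and $\|r^\circ\|_s\le\|\Pi_Jr\|_s$, so $r^\circ\in\mathcal R$. By (3) and (4), $V_w(r^\circ)-V_w(r)$ is negligible.

**Bandwidth.** Given $\eta\le\beta\le B^2+1$ and $\frac12\le\sigma^2\le1/\kappa$, define $W$ by $a_2\sigma^2W^{2s+d}=\beta n$. Then $W\lesssim n^{1/(2s+d)}\lesssim W$, and

$$
\frac{\beta}{W^{2s}}+(a_1-a_2)\frac{\sigma^2W^d}n=a_1\frac{\sigma^2W^d}n=P\beta^{1-\gamma}\sigma^{2\gamma}n^{-\gamma}.\tag{5}
$$

Let $\ell(z)=(1-|z|^s)_+$. The functions $\ell$, $|z|^s\ell$ and $\ell^2$ are compactly supported and $\frac12$-Hölder, with integrals $a_1$, $a_2$ and $a_1-a_2$. Their sums over $z=j/W$, $j\ne0$, equal $W^d$ times these integrals, up to a relative error $O(W^{-1/2})$.

### B.3 Upper bound

**First stage.** Compute the pilot $\tilde r=\sum_j\tilde\theta_j\phi_j$ from $\lceil\eta n\rceil$ queries, leaving $n'$ queries. We project the final estimator onto the $L_2$ ball of radius $B$. This cannot increase the loss and bounds it by $4B^2$. The failure event of Lemma 4 then contributes negligibly to $n^\gamma$ times the risk.

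Condition on a successful pilot, and put $h=r-\tilde r$. Lemma 4 and (3), with $M=n^{\gamma/(2d)}$, give

$$
\|h\|^2\lesssim n^{-\gamma},\qquad\|h\|_\infty\lesssim n^{-c}.
$$

**Score correction.** Write $D,K,L$ for the objects at $\tilde r$. By Lemma 3, $L$ is invertible on mean-zero functions, with $\|L^{-1}\|\le1/\kappa$. Let $g_j=L^{-1}\phi_j$. Using the remaining queries, form

$$
Z_j=\tilde\theta_j+\frac1{n'}\sum_{i=1}^{n'}\psi_i(\Delta_i\tilde r)\,\Delta_ig_j .
$$

By Lemma 5 and (1), $\mathbb EZ_j=\theta_j+b_j$. Here $b_j=\mathbb E[R\,\Delta g_j]$ for a function $R$ of the query with $|R|\le(\Delta h)^2$. The functional $f\mapsto\mathbb E[R\,\Delta L^{-1}f]$ has squared norm at most $2\kappa^{-2}\mathbb ER^2$. Hence

$$
\sum_jb_j^2\le16\kappa^{-2}\|h\|_\infty^2\|h\|^2\lesssim n^{-\gamma-c}.\tag{6}
$$

Lemma 5 also gives

$$
n'\operatorname{Var}Z_j\le\langle\phi_j,g_j\rangle+36\kappa^{-2}\|h\|_\infty .
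$$

The equation $2(D-K)g_j=\phi_j$ implies

$$
\langle\phi_j,g_j\rangle=\int\frac{\phi_j^2}{2D}+\epsilon_j,\qquad\epsilon_j=\langle K(\phi_j/D),g_j\rangle .
$$

The kernel of $KD^{-1}$ is bounded by $1/\kappa$, and so is its Hilbert–Schmidt norm. Therefore $\sum_j\epsilon_j^2\le\kappa^{-4}$.

**Shrinkage.** Put $\sigma^2=V_w(\tilde r)/2$ and $\beta=B^2-\|\Pi_J\tilde r\|_s^2+\eta$, and let $W$ be the corresponding bandwidth. Set $\lambda_j=1$ for $|j|\le J$ and $\lambda_j=\ell(j/W)$ otherwise. The estimator is

$$
\hat r=\sum_j\lambda_jZ_j\phi_j .
$$

Let $\Lambda=\sum_j\lambda_j^2$. Since $J/W\lesssim n^{-c}$, it equals $(a_1-a_2)W^d$ up to a negligible relative error. Using $\lambda_j=\lambda_{-j}$, $\phi_j^2+\phi_{-j}^2=2$ and Cauchy–Schwarz,

$$
\sum_j\lambda_j^2\operatorname{Var}Z_j\le\frac{(\sigma^2+36\kappa^{-2}\|h\|_\infty)\Lambda+\kappa^{-2}\sqrt\Lambda}{n'} .
$$

The right side is $(a_1-a_2)\sigma^2W^d/n$ up to a negligible relative error.

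For the bias, note that $\bigl|\|\Pi_Jr\|_s^2-\|\Pi_J\tilde r\|_s^2\bigr|\le2BJ^s\|h\|\lesssim n^{-c}$, so this difference is at most $\eta$. Thus

$$
\sum_j(1-\lambda_j)^2\theta_j^2\le W^{-2s}\bigl(B^2-\|\Pi_Jr\|_s^2\bigr)\le\beta W^{-2s}.
$$

Combine these bounds with (5) and (6). Up to a negligible term, $n^\gamma$ times the conditional risk is at most $P\beta^{1-\gamma}\sigma^{2\gamma}$. By the smoothing step, this exceeds $F(\tilde r^\circ)\le\sup_{\mathcal R}F$ by at most a negligible amount. $\square$

### B.4 Lower bound

Fix $r_0\in\mathcal R$. We show that $n^\gamma\mathfrak M_w(n)\ge F(r_0)$ up to a negligible term, uniformly in $r_0$.

Put $\beta=B^2-\|r_0\|_s^2-\eta$. If $\beta<\eta$, then $F(r_0)$ is itself negligible, so assume $\beta\ge\eta$. Let $r_1=r_0^\circ$, $D=D_{r_1}$ and $\sigma^2=V_w(r_1)/2$, and let $W$ be the corresponding bandwidth.

**The prior.** The perturbation should be larger where comparisons are less informative. The function $(2\sigma^2D)^{-1/2}$ has unit $L_2$ norm. By (3) and Lemma 3, its $\alpha$-Hölder norm is at most $CB^C$. A normalized Fejér mean of it is therefore a positive trigonometric polynomial $a$, with frequencies $|j|\le J$, such that

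$$
\|a\|=1,\qquad\|a\|_\infty\le CB^C,\qquad\|2\sigma^2Da^2-1\|_\infty\text{ is negligible.}\tag{7}
$$

Let $\Gamma=\{j:\eta W<|j|<W\}$. Draw $r=r_1+h$, where

$$
h=\sum_{j\in\Gamma}\xi_j\,a\phi_j,\qquad\xi_j\sim N(0,v_j)\text{ independently},\qquad v_j=\frac{\sigma^2}n\Bigl(\frac{W^s}{|j|^s}-1\Bigr).
$$

We have $\max_jv_j\lesssim1/n$, $|\Gamma|\lesssim n^{1-\gamma}\lesssim|\Gamma|$ and $J/(\eta W)\lesssim n^{-c}$. In particular $\eta W>2J$.

It follows that the frequencies of $a\phi_j$ have modulus in $(J,|j|+J]$. So $h$ has mean zero and $\|r\|_s^2=\|r_1\|_s^2+\|h\|_s^2$. Also $\|a\phi_j\|=1$, because $\phi_j^2=1+\sin(4\pi j\cdot x)$ and $a^2$ has no frequency above $2J$.

**The prior concentrates on $\mathcal R$.** By the definition of $W$ and the Riemann sum estimate,

$$
\mathbb E\|h\|_s^2\le\sum_{j\in\Gamma}v_j(|j|+J)^{2s}\le\beta+\eta/4 .
$$

The variable $\|h\|_s^2$ is a nonnegative quadratic form in standard Gaussians. Its matrix has operator norm at most $(2W)^{2s}\|a\|_\infty^2\max_jv_j\lesssim n^{\gamma-1}$. Its variance is at most twice this norm times its mean. Chebyshev's inequality gives $\mathbb P(\|h\|_s^2>\beta+\eta)\lesssim n^{\gamma-1}$.

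Next, since $\gamma>\frac12$,

$$
\mathbb E\|h\|_\infty\le\sqrt2\,\|a\|_\infty\sum_{j\in\Gamma}\sqrt{v_j}\lesssim n^{1/2-\gamma}\lesssim n^{-c}.\tag{8}
$$

Markov's inequality gives $\mathbb P(\|h\|_\infty>\eta)\lesssim n^{-c}$. Outside these two events, $r\in\mathcal R$.

Finally, put $Q=2|\Gamma|\,\|a\|_\infty^2\max_jv_j\lesssim n^{-\gamma}$. Then $\|h\|^2$ is at most $Q/(2|\Gamma|)$ times a $\chi^2_{|\Gamma|}$ variable. So $\mathbb E\|h\|^4\le Q^2$ and $\mathbb P(\|h\|^2>Q)\le2/|\Gamma|$. Altogether, the event

$$
G=\{r\in\mathcal R,\ \|h\|^2\le Q\}
$$

satisfies $\mathbb P(G^c)\lesssim n^{-c}$.

**Reduction to Bayes risk.** Given any estimator $\hat r$, project $\hat r-r_1$ onto the ball of radius $\sqrt Q$ in $\operatorname{span}\{a\phi_j:j\in\Gamma\}$. Call the result $\hat h=\sum_j\hat\xi_ja\phi_j$. On $G$ the projection does not increase the loss. Using Cauchy–Schwarz on $G^c$,

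$$
\mathbb E\|\hat h-h\|^2\le\sup_{r\in\mathcal R}\mathbb E_r\|\hat r-r\|^2+4Q\sqrt{\mathbb P(G^c)}.\tag{9}
$$

The last term is $n^{-\gamma}$ times a negligible quantity.

**Bounding the Bayes risk.** Let $\bar I$ be the Fisher information of one query for $\xi$, averaged over the prior. The matrix van Trees inequality [VT68] states that

$$
\mathbb E(\hat\xi-\xi)(\hat\xi-\xi)^\top\succeq\bigl(n\bar I+\operatorname{diag}(1/v_j)\bigr)^{-1}.
$$

It applies because the likelihood is smooth, the information and the estimator are bounded, and the prior is Gaussian.

Positive definiteness of $w$ gives $L_r\preceq2D_r$ for every $r$. Also $D_r\le D+2\|h\|_\infty$. For $g=\sum_{j\in\Gamma}y_j\phi_j$, (1) therefore yields

$$
y^\top\bar Iy=\mathbb E\langle ag,L_r(ag)\rangle\le2\int\bigl(D+2\mathbb E\|h\|_\infty\bigr)a^2g^2\le\frac{1+\epsilon}{\sigma^2}|y|^2,
$$

where $\epsilon\ge0$ is negligible by (7) and (8). The Gram matrix of the functions $a\phi_j$ is positive semidefinite with unit diagonal. Taking the trace against it gives

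$$
\mathbb E\|\hat h-h\|^2\ge\frac1{1+\epsilon}\sum_{j\in\Gamma}\Bigl(\frac n{\sigma^2}+\frac1{v_j}\Bigr)^{-1}=\frac{\sigma^2}{(1+\epsilon)n}\sum_{j\in\Gamma}\ell(j/W).
$$

The last sum is $a_1W^d$ up to a negligible relative error, since the frequencies $|j|\le\eta W$ contribute $O(\eta^dW^d)$. By (5) and (9), $n^\gamma\mathfrak M_w(n)\ge P\beta^{1-\gamma}\sigma^{2\gamma}$ up to a negligible term. The right side differs negligibly from $F(r_0)$. $\square$

## Appendix C. Proof of Theorem 3

**(a)** We have $U_w\ge V_w(0)=1$, so the remainder in Theorem 2 is also a relative error of at most $CB^Cn^{-c}$. Moreover $\rho\ge1$, because $w_{\rm ch}\le w_{\rm rt}$. The leading terms of the two risks agree at sample sizes $\rho n$ and $n$. Changing a sample size by a factor $1\pm\varepsilon$ changes its leading term by a relative amount of at least $c\varepsilon$. This exceeds the remainders when $n\ge(2B/\varepsilon)^C$.

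**(b)** Let $A=\min(S,B)\to\infty$. It suffices to consider subsequences along which $S/A\to\bar S$ and $B/A\to\bar B$ in $[1,\infty]$. One of these limits is $1$. Taking the supremum over mean-zero $f$ of finite Sobolev norm, define

$$
M(\bar S,\bar B)=\sup\Bigl\{\bigl(1-\|f\|_s^2/\bar B^2\bigr)^{d/(2s)}\operatorname{osc}f:\ \|f\|_s\le\bar B,\ \operatorname{osc}f\le\bar S\Bigr\}.
$$

This is positive, and it is finite by (3). Put $y_{\rm ch}=2/A$ and $y_{\rm rt}=2\log(A)/A$. We claim that $y_wU_w\to M(\bar S,\bar B)$ for both kernels.

Truncating and slightly shrinking $f$ shows that the supremum is approached by nonconstant trigonometric polynomials satisfying both constraints strictly. For each of them, $Af\in\mathcal R$ eventually, and Lemma 2 gives $y_wV_w(Af)\to\operatorname{osc}f$. Hence $\liminf y_wU_w\ge M(\bar S,\bar B)$.

Conversely, every $f$ with $Af\in\mathcal R$ has $\operatorname{osc}f\le C$. Apply Lemma 1 with range $A\max(\operatorname{osc}f,\epsilon)$, and then let $\epsilon\downarrow0$. This gives $y_wV_w(Af)\le\operatorname{osc}f+o(1)$ uniformly in such $f$. Therefore $y_wU_w\le M(S/A,B/A)+o(1)$.

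The function $M$ is nondecreasing in both arguments and homogeneous of degree one. So for each $\epsilon>0$, eventually $M(S/A,B/A)\le(1+\epsilon)M(\bar S,\bar B)$. This proves the claim, and with it $\rho\sim\log A$. The second assertion follows from $M(1,\infty)=1$.

**(c)** Lemma 1(a) gives $U_w\le\operatorname{Cap}_w(S)$. Conversely, any law $\mu$ on $[0,S]$ is the law of its quantile function evaluated at the first coordinate of $X$. The Fejér means $f_k$ of that function are trigonometric polynomials with values in $[0,S]$, and they converge to it in $L_1$. By Jensen's inequality,

$$
V_w(f_k)\ge\frac1{\mathbb E\,w(\Delta f_k)}\longrightarrow\frac1{\mathcal E(\mu,\mu)} .
$$

After centering, each $f_k$ lies in $\mathcal R$ for large $B$, and $\|f_k\|_s/B\to0$ as $B\to\infty$. Hence $U_w\to\operatorname{Cap}_w(S)$. The numerical bounds follow from Lemma 1(b). $\square$
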